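# Robust Bin Packing with Correlated Deviations: A Constant Ratio for Two Side Constraints but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust bin packing when the deviations of the item sizes satisfy a bound on their total (the $U^\Omega$ model) and $r$ further linear constraints, whose coefficients are arbitrary rationals written in binary. Bougeret, Dósa, Goldberg and Poss gave constant-ratio algorithms for budgeted uncertainty. They suggested that their results for $U^\Omega$ should survive constraints that correlate the deviations of subsets of items. We determine how many such constraints a constant ratio survives. For $r=3$, no polynomial-time algorithm has a constant ratio, absolute or asymptotic, unless $\mathcal P=\mathcal{NP}$. This holds even when each side constraint only compares a weighted deviation of one subset of items with a weighted deviation of its complement. For $r\le2$ we give a polynomial-time 4.5-approximation algorithm, so the lower bound is sharp in $r$.

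**Key words.** Bin packing, robust optimization, polyhedral uncertainty, hardness of approximation, local search

## 1. Introduction

This paper asks how far the constant-ratio results for robust bin packing extend. An algorithm has asymptotic ratio $\rho$ if, for some constant $c$, it packs every instance into at most $\rho\,\mathsf{OPT}+c$ bins. The ratio is absolute if $c=0$.

Classical bin packing has an asymptotic approximation scheme [13]. In the robust problem, the vector of item sizes is only known to lie in a set $U$, and no bin may overflow in any scenario of $U$. Bougeret, Dósa, Goldberg and Poss [5] considered two such sets. In $U^\Gamma$ at most $\Gamma$ items exceed their nominal size, and in $U^\Omega$ the total excess is at most $\Omega$. They obtained the ratios $\min(2\Gamma,4.5)$ and $2$, respectively. They also proved an asymptotic lower bound of $3/2$ for $U^\Gamma$.

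Neither set expresses that some items tend to deviate together, as operations performed by the same tired team would. The conclusion of [5] therefore proposes constraints that correlate the deviations of subsets of items, and remarks that the results for $U^\Omega$ appear to carry over. No formal model is fixed there. We allow any $r$ linear side constraints:

$$U^\Omega_r=\Big\{\bar a+\delta \;\Big|\; 0\le\delta\le\hat a,\ \ \sum_{i\in[n]}\delta_i\le\Omega,\ \ \alpha\le W\delta\le\beta\Big\}.$$

> **Robust bin packing with $r$ side constraints ($\Omega\mathrm{RBP}_r$)**
>
> **Input:** Rational $\bar a,\hat a\in[0,1]^n$, $\Omega\ge0$, $W\in\mathbb Q^{r\times n}$ and $\alpha,\beta\in\mathbb Q^r$, in binary, such that $U^\Omega_r\neq\emptyset$ and each item fits in a bin alone.
>
> **Output:** A partition of $[n]$ into bins $b$, each satisfying $\sum_{i\in b}a_i\le1$ for all $a\in U^\Omega_r$.
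>
> **Minimize:** The number of bins.

The case $r=0$ is $U^\Omega$. The case $r=1$ contains $U^\Gamma$ in its equivalent polyhedral form: take $\Omega=n$ and the constraint $\sum_{i:\hat a_i>0}\delta_i/\hat a_i\le\Gamma$. With $r=2$ one can impose both budgets and one correlation. We prove the following two theorems.

**Theorem 1.1.** *Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm for $\Omega\mathrm{RBP}_3$ has a constant absolute or asymptotic ratio. Moreover, there is a constant $c>0$ such that none has ratio $(\log n)^c$, unless $\mathcal{NP}$ has bounded-error randomized algorithms running in quasi-polynomial time. Both statements hold for $\Omega=1$ and homogeneous one-sided side constraints.*

**Theorem 1.2.** *For $r\le2$, $\Omega\mathrm{RBP}_r$ has a deterministic polynomial-time algorithm with absolute ratio $4.5$.*

The numbers used for Theorem 1.1 have polynomially many bits but an exponential range. The exponent of the running time in Theorem 1.2 is a large constant.

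Two further bounds put Theorem 1.1 in context. For every fixed $r$, the ratio $O(\log n)$ is achievable. If the side constraints are upper bounds with nonnegative coefficients, the ratio $4.5(r+1)$ is achievable. Thus a fixed number of additional budgets preserves a constant ratio, while three correlations do not.

### 1.1. Literature review

Bertsimas and Sim [4] reduced combinatorial problems with budgeted cost uncertainty to polynomially many nominal problems. This was extended to any fixed number of knapsack constraints by Poss [22], and to any fixed number of arbitrary linear constraints by Omer, Poss and Rougier [20]. For uncertain costs, then, the third side constraint plays no special role. Lemma 3.1 below uses the same enumeration of dual vertices.

For bin packing, the closest lower bound is the factor $3/2$ of [5], from which we borrow the use of geometrically decreasing nominal sizes. The same factor was proved for fragile objects, which correspond to $\Gamma=1$, in [3]. With an unbounded list of scenarios the problem is vector packing, which contains graph coloring [8]. We know of no earlier superconstant lower bound for a box cut by a fixed number of constraints. The smooth sets of Goldberg, Poss and Shtern [16] bound many pairwise differences of deviations. That is a different model, and our theorems do not settle it.

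Our reduction passes through the problem of covering points by axis-parallel rectangles. That problem is APX-hard [6], and a construction of Pach and Tardos [21] gives it a logarithmic integrality gap. Recent hardness results for other geometric covering problems appear in [11, 12]. We need hardness beyond every constant for rectangles. This serves only as a tool, and we prove it because we have no reference for it. The layered family of rectangles, and the encoding of coordinate comparisons by exponential weights, follow [21].

The analysis of local search by planar separators is due to Chan and Har-Peled [7] and Mustafa and Ray [19]. It was applied to facility location with uniform opening costs in [10].

### 1.2. Notation and the next-fit algorithm

We write $[n]=\{1,\dots,n\}$, $[n]_0=[n]\cup\{0\}$, $z^+=\max(z,0)$ and $v(X)=\sum_{i\in X}v_i$. The fill of a bin $b$ is $f(b)=\max_{a\in U^\Omega_r}a(b)$, and $b$ is feasible if $f(b)\le1$. The fill is monotone under inclusion and can be computed by linear programming. A one-sided constraint is represented by making its other bound redundant.

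Given ordinary sizes in $[0,1]$, NEXT-FIT opens a new bin whenever the next item does not fit in the current one. Any two consecutive bins have total size above 1. Hence items of total size $s$ use at most $1+2s$ bins.

### 1.3. Structure of the paper

Section 2 proves Theorem 1.1. Section 3 reduces $\Omega\mathrm{RBP}_r$ to a facility location problem and proves Theorem 1.2. Section 4 gives the two upper bounds for larger $r$.

## 2. Inapproximability

We reduce from the following problem, whose optimal value is denoted by $\mathrm{cov}$.

> **Rectangle cover**
>
> **Input:** A set $P\subseteq[N]^2$ and a family $\mathcal R$ of axis-parallel rectangles covering $P$.
>
> **Output:** A subfamily of $\mathcal R$ covering $P$.
>
> **Minimize:** The size of the subfamily.

Section 2.1 shows that three side constraints simulate any instance of this problem. Section 2.2 constructs hard instances.

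### 2.1. Three side constraints simulate rectangles

For nonempty $X\subseteq P$, let $[x^-_X,x^+_X]\times[y^-_X,y^+_X]$ be its bounding box. An *obstacle* is a nonempty set of at most four points of $P$ that is contained in no rectangle of $\mathcal R$. Let $\mathcal T$ be the set of obstacles.

**Observation 1.** *If $X$ is contained in no rectangle of $\mathcal R$, then $X$ contains an obstacle, formed by a leftmost, a rightmost, a lowest and a highest point. If $X$ is contained in a rectangle of $\mathcal R$, then no obstacle lies inside the bounding box of $X$.*

Create one item for each point and one for each obstacle. Put
$$n=|P|+|\mathcal T|,\qquad K=8n+25,\qquad \varepsilon=K^{-2N-1},\qquad \Omega=1.$$
For $p=(x_p,y_p)\in P$ and $T\in\mathcal T$, set
$$\bar a_p=\varepsilon^{y_p},\quad \hat a_p=1,\qquad\quad \bar a_T=0,\quad \hat a_T=\tfrac12\varepsilon^{y^-_T}.$$
We state the side constraints in terms of the rescaled deviations
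$$u_p=K^{-y_p}\delta_p,\qquad v_T=K^{-y^+_T}\,\delta_T/\hat a_T .$$
They are

$$\sum_{p\in P}u_p\le4\sum_{T\in\mathcal T}v_T, \tag{2.1}$$

$$\sum_{T\in\mathcal T}K^{x^+_T}v_T\le\sum_{p\in P}K^{x_p}u_p, \tag{2.2}$$

$$\sum_{T\in\mathcal T}K^{-x^-_T}v_T\le\sum_{p\in P}K^{-x_p}u_p. \tag{2.3}$$

The vector $\delta=0$ is allowed, and all numbers have $O(N^2\log K)$ bits.

The idea is as follows. A bin of point items overflows only if it receives almost the whole budget. By (2.1), some obstacle items must then deviate too. Constraints (2.2) and (2.3) exclude obstacles that extend to the right or left of the bin's points. The bounds $\delta_T\le\hat a_T$ exclude those that extend above, and the budget excludes those that extend below.

**Lemma 2.1.** *A nonempty set $X$ of point items is a feasible bin if and only if $X$ is contained in a rectangle of $\mathcal R$.*

*Proof.* Suppose first that $X$ is contained in no rectangle, and let $T\subseteq X$ be an obstacle. Set $v_T=\lambda$, set $u_p=\lambda$ for $p\in T$, and set all other deviations to zero. Choose $\lambda>0$ so that the total deviation is 1.

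Constraint (2.1) holds because $|T|\le4$. Constraints (2.2) and (2.3) hold because of the rightmost and leftmost points of $T$. Every $\delta_p$ is at most 1. For a highest point $p$ of $T$ we have $\delta_T/\hat a_T=K^{y_T^+}\lambda=\delta_p\le1$. So this is a scenario, and
$$f(X)\ \ge\ \sum_{p\in T}(\bar a_p+\delta_p)\ \ge\ \varepsilon^{y^-_T}+1-\delta_T\ >\ 1 .$$

Now suppose that $X$ is contained in a rectangle, and assume that $\bar a(X)+\delta(X)>1$ in some scenario. Put $\Delta=n\varepsilon^{y^-_X}$, so that $\bar a(X)\le\Delta\le n\varepsilon\le K^{-2N}/2$. Then $\delta(X)>1-\Delta\ge1/2$. Since $\Omega=1$, the items outside $X$ have total deviation less than $\Delta$. The sum $u=\sum_{p\in X}u_p$ satisfies

$$u\ \ge\ \tfrac12K^{-y^+_X}\ \ge\ \tfrac12K^{-N}\ \ge\ K^N\Delta. \tag{2.4}$$

By Observation 1, every obstacle belongs to at least one of the following four classes. We bound the sum of $v_T$ over each class, using (2.4).

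- *Class $x^+_T>x^+_X$.* By (2.2), $K^{x^+_X+1}\sum v_T\le K^{x^+_X}u+K^N\Delta$. So the sum is at most $2u/K$.
- *Class $x^-_T<x^-_X$.* By (2.3), $K^{1-x^-_X}\sum v_T\le K^{-x^-_X}u+\Delta$. So the sum is at most $2u/K$.
- *Class $y^+_T>y^+_X$.* Each term is at most $K^{-y^+_X-1}\le2u/K$. So the sum is at most $2nu/K$.
- *Class $y^-_T<y^-_X$.* Here $\hat a_T\ge\varepsilon^{y^-_X-1}/2$. So the sum is at most $2\Delta/\varepsilon^{y^-_X-1}=2n\varepsilon\le K^{-N-1}\le2u/K$.

Altogether $\sum_{T\in\mathcal T} v_T\le(2n+6)u/K<u/4$, which contradicts (2.1). ∎

The obstacle items fit together in one bin, because their nominal sizes are zero and $\Omega=1$. The next statement therefore follows from Lemma 2.1.

**Proposition 2.2.** *Given an instance of rectangle cover, one can construct, in time polynomial in $N$ and $|\mathcal R|$, an instance of $\Omega\mathrm{RBP}_3$ with $\mathrm{cov}\le\mathsf{OPT}\le\mathrm{cov}+1$.*

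### 2.2. Hard instances of rectangle cover

Let $\mathcal E\subseteq[q]_0^k$ be a set of nonzero words. A pair $(j,v)\in[k]\times[q]$ *hits* the word $e$ if $e_j=v$. Let $\kappa(\mathcal E)$ be the least number of pairs that hit all words of $\mathcal E$.

We encode this problem by rectangles, using a coloring $\varphi:[M]^2\to[Q-1]_0$ of the cells of a square. A *product* is a set $A\times B\subseteq[M]^2$. The coloring is *$t$-balanced* if every color $v$ and every union $Z$ of at most $t$ products satisfy

$$\Big|\,|Z\cap\varphi^{-1}(v)|-\frac{|Z|}{Q}\Big|\le\frac{M^2}{Qt}. \tag{2.5}$$

**Lemma 2.3.** *Let $Q$ be a prime and $t$ a positive integer.*

*(i) For some $M$ with $Q\le M\le Q(Qt2^t)^2$, a $t$-balanced coloring can be computed in time polynomial in $M$.*

*(ii) For $M=(Qt)^4$, a uniformly random coloring is $t$-balanced with probability at least $9/10$.*

*Proof.* (i) We use the standard discrepancy bound for inner products; compare [9]. Let $M$ be the least power of $Q$ that is at least $(Qt2^t)^2$. Identify $[M]$ with a vector space over $\mathbb F_Q$, and put $\varphi(\xi,\zeta)=\langle\xi,\zeta\rangle$.

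For a nontrivial additive character $\chi$, the matrix $(\chi(\langle\xi,\zeta\rangle))$ has orthogonal rows of norm $\sqrt M$. Its sum over a product therefore has modulus at most $M^{3/2}$. Expanding the indicator of a color in characters shows that, for a single product, the left side of (2.5) is at most $M^{3/2}$.

A union of $t$ products $A_i\times B_i$ is a disjoint union of at most $2^t$ products: group the indices $\xi$ according to the sets $A_i$ that contain them. Finally, $2^tM^{3/2}\le M^2/(Qt)$.

(ii) There are at most $4^{Mt}Q$ pairs $(Z,v)$. By Hoeffding's inequality, each violates (2.5) with probability at most $2\exp(-2M^2/(Qt)^2)=2\exp(-2MQ^2t^2)$. A union bound completes the proof. ∎

The next proof approximates a cover by a few products, in the spirit of weak regularity [15].

**Lemma 2.4.** *Let $Q>q$ and $t\ge k\max(1,|\mathcal E|/q)$, and let $\varphi$ be $t$-balanced. Put $\Lambda=M^{k+1}/Q$. In time polynomial in $M^k$ and $|\mathcal E|$, one can construct an instance of rectangle cover with $N=M^k$ and*
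$$\Lambda\,(\kappa(\mathcal E)-3q)\ \le\ \mathrm{cov}\ \le\ 2\Lambda\,\kappa(\mathcal E).$$

*Proof.* Identify $[N]^2$ with the pairs $(x,y)\in[M]^k\times[M]^k$. Order the columns lexicographically by $(x_1,\dots,x_k)$, and the rows lexicographically by $(y_k,\dots,y_1)$. Fixing $x_1,\dots,x_j$ and $y_j,\dots,y_k$ then defines a rectangle. We say that it has *level* $j$ and *color* $\varphi(x_j,y_j)$. Let $\mathcal R$ consist of all such rectangles whose color is in $[q]$, and let
$$P=\{(x,y)\mid(\varphi(x_1,y_1),\dots,\varphi(x_k,y_k))\in\mathcal E\}.$$

*Upper bound.* For each pair $(j,v)$ of a hitting set, take all rectangles of level $j$ and color $v$. These cover $P$. By (2.5) with $Z=[M]^2$, each pair contributes at most $M^{k-1}\cdot2M^2/Q=2\Lambda$ rectangles.

*Lower bound.* Let $\mathcal C\subseteq\mathcal R$ cover $P$. A *context* of level $j$ is a choice $\omega=(x_{<j},y_{>j})$. Together with a cell $(x_j,y_j)\in[M]^2$, it determines a rectangle of level $j$. Call the cell *marked* in $\omega$ if this rectangle is in $\mathcal C$. Let $\mu_{\omega,v}$ be the number of marked cells of color $v$. Note that $\mu_{\omega,0}=0$.

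Call a product *$v$-closed* in $\omega$ if all its cells of color $v$ are marked. Build a set $Z_{\omega,v}$ as follows. Start from the empty set. While some $v$-closed product has more than $M^2/t$ cells outside the current set, add that product. At most $t$ products are added, and every cell of color $v$ in their union is marked. Hence:

- (a) every $v$-closed product has at most $M^2/t$ cells outside $Z_{\omega,v}$;
- (b) $|Z_{\omega,v}|\le Q\mu_{\omega,v}+M^2/t$, by (2.5).

Draw $(x,y)$ uniformly from $[M]^k\times[M]^k$, and let $\omega_j$ be its context of level $j$. Put
$$D=\{(j,v)\in[k]\times[q]\mid(x_j,y_j)\in Z_{\omega_j,v}\}.$$
Each level has $M^{k-1}$ contexts, so (b) gives $\mathbb E|D|\le|\mathcal C|/\Lambda+kq/t\le|\mathcal C|/\Lambda+q$.

Fix $e\in\mathcal E$. We show that $D$ misses $e$ with probability at most $2k/t$. Consider a digraph with layers $0,\dots,k$, in which the nodes of layer $j$ are all tuples $(x_{\le j},y_{>j})$. It has an arc from $(x_{<j},y_{\ge j})$ to $(x_{\le j},y_{>j})$ whenever the cell $(x_j,y_j)$ has color $e_j$ and is unmarked in the context $(x_{<j},y_{>j})$. A path from layer $0$ to layer $k$ would describe a point of $P$ not covered by $\mathcal C$. So no node of layer $k$ is reachable from layer $0$.

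The random pair $(x,y)$ determines one node in each layer. For some $j$, its node in layer $j-1$ is reachable and its node in layer $j$ is not. Once $j$ and $\omega_j$ are fixed, the first condition depends only on $y_j$, and the second only on $x_j$. The cells satisfying both therefore form a product. This product is $e_j$-closed, since an unmarked cell of color $e_j$ in it would give an arc from a reachable node to an unreachable one.

If $e_j\ne0$, then $D$ hits $e$ whenever $(x_j,y_j)\in Z_{\omega_j,e_j}$. By (a), this leaves at most $M^2/t$ cells of the product. If $e_j=0$, the whole product has at most $2M^2/t$ cells, by (a) and (b). Summing over $j$ gives the bound $2k/t$.

Thus $D$ misses at most $2k|\mathcal E|/t\le2q$ words in expectation. Adding one pair for each missed word yields $\kappa(\mathcal E)\le|\mathcal C|/\Lambda+3q$. ∎

We use the standard regular form of label cover, a consequence of the PCP theorem and parallel repetition.

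**Theorem 2.5** ([2, 23]; see also [1]). *There is a constant $c_0>0$ with the following property. For every $\ell\ge1$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\ell)}$ into a $d$-regular bipartite graph $(V_1,V_2,E)$, an alphabet $\Sigma$, and maps $\pi_{uv}:\Sigma\to\Sigma$ for $uv\in E$, where $d,|\Sigma|\le2^{O(\ell)}$. A labeling of the vertices by $\Sigma$ satisfies $uv$ if $\pi_{uv}$ maps the label of $u\in V_1$ to the label of $v\in V_2$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $2^{-c_0\ell}$ of them.*

**Proof of Theorem 1.1.** We first apply the set cover construction of Lund and Yannakakis [18]. Identify each of $V_1$ and $V_2$ with $[q]$. Use $k=2|\Sigma|$ positions, indexed by $\{1,2\}\times\Sigma$. For each edge $uv$ and each $S\subseteq\Sigma$, let $\mathcal E$ contain the word that has

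- $u$ at position $(1,a)$ whenever $\pi_{uv}(a)\in S$,
- $v$ at position $(2,a)$ whenever $a\notin S$,
- $0$ elsewhere.

These words are nonzero. A set of pairs corresponds to an assignment of a list of labels to each vertex. If the formula is satisfiable, a satisfying labeling hits all words, so $\kappa(\mathcal E)\le2q$.

If it is not, we claim that $\kappa(\mathcal E)>2gq$, where $g=2^{c_0\ell/2}/3$. Suppose that lists of total size at most $2gq$ hit all words. For each edge $uv$, with lists $L_u$ and $L_v$, the word with $S=L_v$ shows that $\pi_{uv}(a)\in L_v$ for some $a\in L_u$. By regularity, at least half of the edges have $|L_u|+|L_v|\le4g$. Random labels from the lists then satisfy an expected fraction at least $1/(8g^2)>2^{-c_0\ell}$ of the edges, a contradiction.

Take $t=kd2^{|\Sigma|}$ and a prime $Q$ with $q<Q\le2q$. Apply Lemma 2.3, Lemma 2.4 and Proposition 2.2. Since $\Lambda\ge1$, the resulting instance of $\Omega\mathrm{RBP}_3$ satisfies
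$$\mathsf{OPT}\le5q\Lambda\ \text{ if the formula is satisfiable},\qquad\mathsf{OPT}>(2g-3)q\Lambda\ \text{ otherwise}.$$

For constant $\ell$, both $k$ and $t$ are constants. With Lemma 2.3(i), the reduction is then deterministic and polynomial. An algorithm using at most $\rho\,\mathsf{OPT}+c'$ bins, where $c'\ge0$, distinguishes the two cases once $2g-3\ge5\rho+c'$. This proves the first statement.

For the second, take $\ell=\lceil\log_2\log_2\nu\rceil$ and use Lemma 2.3(ii). Then $k$, $\log t$, $\log Q$ and $\log M$ are polynomial in $\log\nu$. Hence $n$ and the running time are at most $2^{(\log\nu)^C}$ for a constant $C$, while $g\ge(\log_2\nu)^{c_0/2}/3$. Any positive $c<c_0/(2C)$ suffices. ∎

## 3. A constant-factor approximation algorithm for $\Omega\mathrm{RBP}_2$

The algorithm has three ingredients. Section 3.1 uses duality to replace the packing problem by a facility location problem, for any fixed $r$. Section 3.2 shows that, for $r\le2$, any set of facilities can be connected by a nearly planar graph. Section 3.3 deduces that local search solves the facility location problem almost optimally.

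Throughout, we replace each $\hat a_i$ by the maximum of $\delta_i$ over all scenarios. This leaves $U^\Omega_r$ unchanged. It ensures that the peak size $p_i=\bar a_i+\hat a_i$ is at most 1.

### 3.1. Reduction to facility location

Let $w_i=(1,W_{1i},\dots,W_{ri})$. A *multiplier* is a vector $\theta=(\theta_0,\dots,\theta_r)$ with $\theta_0\ge0$. Define
$$h(\theta)=\Omega\theta_0+\sum_{j\in[r]}\max(\alpha_j\theta_j,\beta_j\theta_j)+\sum_{i\in[n]}\hat a_i(-\theta\cdot w_i)^+,$$
$$\psi_i(\theta)=(1-\theta\cdot w_i)^+-(-\theta\cdot w_i)^+=\min\{1,(1-\theta\cdot w_i)^+\}.$$
Dualizing the budget and the side constraints gives

$$f(b)=\bar a(b)+\min_\theta\Big\{h(\theta)+\sum_{i\in b}\hat a_i\psi_i(\theta)\Big\}. \tag{3.1}$$

The function $h$ is positively homogeneous. Taking $b=\emptyset$ shows that $h\ge0$.

The *capacity* of $\theta$ is $\tau(\theta)=1-h(\theta)$. We say that $\theta$ *serves* item $i$ if $\theta\cdot w_i\ge1$. By (3.1), a bin $b$ is feasible if $\theta$ serves all its items and $\bar a(b)\le\tau(\theta)$.

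Consider the hyperplanes $\theta\cdot w_i=0$ and $\theta\cdot w_i=1$ for $i\in[n]$, and $\theta_j=0$ for $j\in[r]_0$. Let $\Theta$ be the set of vertices of their arrangement that have $\theta_0\ge0$ and nonnegative capacity. It contains $0$, has size $O(n^{r+1})$, and is computable in polynomial time.

**Lemma 3.1.** *For every multiplier $\theta$ with $\tau(\theta)\ge0$, some $\theta'\in\Theta$ serves every item that $\theta$ serves and has $\tau(\theta')\ge\tau(\theta)$.*

*Proof.* For each hyperplane choose a closed side containing $\theta$, taking the side "$\ge$" in case of a tie. The intersection of these sides lies in an orthant, so it is a pointed polyhedron. On it, $h$ is linear and nonnegative. Let $\theta'$ be a vertex minimizing $h$. ∎

For a multiplier of nonnegative capacity, put $s_i(\theta)=\bar a_i/\tau(\theta)$ if $\theta$ serves $i$, and $s_i(\theta)=\infty$ otherwise. Here $0/0=0$, and $z/0=\infty$ for $z>0$. For a set $S$ of such multipliers, put
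$$s_i(S)=\min\Big\{p_i,\ \min_{\theta\in S}s_i(\theta)\Big\},\qquad c(S)=|S|+2\sum_{i\in[n]}s_i(S).$$
The next two lemmas relate $c$ to the packing problem.

**Lemma 3.2.** *Given $S\subseteq\Theta$, a feasible packing into at most $c(S)+1$ bins can be found in polynomial time.*

*Proof.* Divide the items into $|S|+1$ groups, according to the term that attains the minimum in $s_i(S)$. Pack each group by NEXT-FIT with the sizes $s_i(S)\le1$. This uses at most $c(S)+1$ bins.

A bin in the group of $\theta$ is served by $\theta$ and has nominal size at most $\tau(\theta)$. A bin in the remaining group has total peak size at most 1. Both kinds are feasible. ∎

**Lemma 3.3.** *Some $S\subseteq\Theta$ has $c(S)\le4.2\,\mathsf{OPT}$.*

*Proof.* We show that every feasible bin $b$ has a multiplier $\theta'$ of nonnegative capacity with $\sum_{i\in b}s_i(\{\theta'\})\le8/5$. By Lemma 3.1 we may then take $\theta'\in\Theta$. Choosing one such multiplier for each bin of an optimal packing gives cost at most $(1+2\cdot\frac85)\mathsf{OPT}$.

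Let $\theta$ attain the minimum in (3.1). Write $\tau=\tau(\theta)$ and $\psi_i=\psi_i(\theta)$. Then

$$\bar a(b)+\sum_{i\in b}\hat a_i\psi_i\le\tau\le1. \tag{3.2}$$

If $\tau=0$, every $i\in b$ has $\bar a_i=0$, and either is served by $\theta$ or has $p_i=0$. So $\theta'=\theta$ works.

If $\tau>0$, we use a random threshold, as in prize-collecting problems [24]. Draw $\gamma$ uniformly from $[0,5/8]$ and let $\theta'=\theta/(1-\gamma\tau)$. By homogeneity,
$$\tau(\theta')=1-\frac{1-\tau}{1-\gamma\tau}\ge(1-\gamma)\tau .$$
If $\theta'$ does not serve $i$, then $\psi_i>\gamma\tau$. This has probability at most $8\psi_i/(5\tau)$. In all cases,
$$s_i(\{\theta'\})\le\frac{\bar a_i}{(1-\gamma)\tau}+\hat a_i\cdot\mathbf 1[\theta'\text{ does not serve }i].$$
We have $\mathbb E[1/(1-\gamma)]=\frac85\ln\frac83<\frac85$. Together with (3.2), this gives $\mathbb E\sum_{i\in b}s_i(\{\theta'\})\le8/5$. ∎

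### 3.2. A nearly planar graph

Let $r=2$, adding zero rows if necessary. Represent item $i$ by the point $(W_{1i},W_{2i})$. The items served by a multiplier are exactly those whose points lie in some closed half-plane. This is also true when $\theta_1=\theta_2=0$, since then all items or none are served.

**Lemma 3.4.** *Let $H_1,\dots,H_m$ be closed half-planes and let $F$ be a finite set of points. There is a graph $G$ on $[m]$ such that:*

*(i) $G$ becomes planar when at most three vertices are deleted;*

*(ii) for all $p\in F$ and $t\in[m]$, the set $\{j\le t\mid p\in H_j\}$ is empty or induces a connected subgraph.*

*Proof.* Enlarge and perturb the half-planes slightly, without changing which points of $F$ they contain. We may then assume that no two boundary lines are parallel, no three meet, and none contains a point of $F$.

Let $C_t=\mathbb R^2\setminus(H_1\cup\dots\cup H_t)$, with $C_0=\mathbb R^2$, and let $D_t=C_{t-1}\cap\operatorname{int}H_t$. The nonempty sets $D_t$ are disjoint open convex polygons. Start with the planar graph that joins $j$ and $t$ when $D_j$ and $D_t$ share a boundary segment.

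Property (ii) follows by induction on $t$ from the following one.

$(*)$ If $p\in F$ lies in $H_t$ and in an earlier half-plane, then $p\in H_j$ for some neighbor $j<t$ of $t$.

We add edges where necessary to ensure $(*)$.

*Case 1: $D_t\ne\emptyset$.* A point $p$ as in $(*)$ lies outside the closure of $C_{t-1}$. Take a segment from a point of $D_t$ to $p$ that avoids the vertices of $C_{t-1}$. It leaves $C_{t-1}$ at a point $z$ in the relative interior of a side, lying on $\partial H_j$ for some $j<t$. Then $p\in H_j$. Moreover, $z\in\operatorname{int}H_t$, and $z$ lies in no earlier half-plane other than $H_j$. So $D_t$ and $D_j$ share a segment around $z$, and no new edge is needed.

*Case 2: $D_t=\emptyset$ and $C_{t-1}\neq\emptyset$.* Write $H_t=\{z\mid\phi(z)\ge0\}$ with $\phi$ affine. Then $\phi\le0$ on the closure of $C_{t-1}$. This closure contains no line, since such a line would be parallel to both $\partial H_1$ and $\partial H_t$. Hence $\phi$ attains its maximum there at a vertex $z\in\partial H_j\cap\partial H_{j'}$, where $j<j'<t$.

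The point $z$ also maximizes $\phi$ on the wedge outside the interiors of $H_j$ and $H_{j'}$. Therefore $\operatorname{int}H_t\subseteq H_j\cup H_{j'}$, and joining $t$ to $j$ and $j'$ ensures $(*)$.

Near $z$, the sets $D_j$ and $D_{j'}$ coincide with $\operatorname{int}H_j$ and $(\operatorname{int}H_{j'})\setminus H_j$. So $jj'$ is an edge of the initial graph. Attaching a vertex of degree two to the ends of an edge preserves planarity.

*Case 3: $C_{t-1}=\emptyset$.* Let $t_0$ be the first index with $C_{t_0}=\emptyset$. By Helly's theorem, at most three of $H_1,\dots,H_{t_0}$ cover the plane. Join every $t>t_0$ to these, which ensures $(*)$. Deleting these three vertices removes all edges added in this case, so (i) holds. ∎

We also need Frederickson's division theorem [14], in the form of [7, Lemma 3.5]. For $1\le\rho\le m$, the vertices of an $m$-vertex planar graph can be partitioned into a set $Z$ of size $O(m/\sqrt\rho)$ and $O(m/\rho)$ parts of size $O(\rho)$, with the following property. The set $N(V_a)$ of outside neighbors of each part $V_a$ is contained in $Z$ and has size $O(\sqrt\rho)$.

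Fix $\eta=1/200$.

**Observation 2.** *There is a constant $\sigma$ with the following property. The vertices of any $m$-vertex graph satisfying Lemma 3.4(i) can be partitioned into a set $Z$ and nonempty parts $V_a$ such that*
$$N(V_a)\subseteq Z,\qquad|V_a|+|N(V_a)|\le\sigma,\qquad2|Z|+\sum_a|N(V_a)|\le\eta m .$$

Indeed, take a large constant $\rho$, and then $\sigma$ large compared with $\rho$. If $m\le\sigma$, use a single part and $Z=\emptyset$. Otherwise apply the division theorem to the planar subgraph and add the deleted vertices to $Z$. The left side of the last inequality is then $O(m/\sqrt\rho)$.

### 3.3. A local search algorithm

> **Algorithm 1: Packing with at most two side constraints**
>
> 1. If $f([n])\le1$, return a single bin.
> 2. Compute $\Theta$ and set $L\leftarrow\emptyset$.
> 3. While some $L'\subseteq\Theta$ has $|L\triangle L'|\le\sigma$ and $c(L')<c(L)-\eta/(2|\Theta|)$, set $L\leftarrow L'$.
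> 4. Return the packing that Lemma 3.2 constructs from $L$.

Since $c(\emptyset)\le2n$, Step 3 makes at most $4n|\Theta|/\eta$ improvements. The algorithm therefore runs in polynomial time.

**Lemma 3.5.** *The final set $L$ satisfies $c(L)\le4.25\,\mathsf{OPT}$.*

*Proof.* Let $O$ be the set given by Lemma 3.3. Form the disjoint union of $L$ and $O$, of size $m\le2|\Theta|$, and order it by non-increasing capacity. Among the members that serve item $i$, the value $s_i(\theta)$ is then non-decreasing. Apply Lemma 3.4 to the corresponding half-planes in this order, and then apply Observation 2.

Consider the moves
$$L_a=(L\setminus V_a)\cup(O\cap V_a)\cup N(V_a)\ \text{ for each part }V_a,\qquad L\cup\{z\}\ \text{ for each }z\in Z.$$
There are at most $m$ of them. Merging duplicate multipliers cannot increase the cost, and it turns each move into a set examined in Step 3. So the changes in cost sum to at least $-\eta$. The changes in cardinality sum to at most
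$$|O|-|L|+2|Z|+\sum_a|N(V_a)|\ \le\ |O|-|L|+\eta m .$$

We claim that, for each item $i$, the changes in $s_i$ sum to at most $s_i(O)-s_i(L)$. Let $l$ and $o$ be the first members of $L$ and of $O$ that serve $i$, when they exist. The only move that can increase $s_i$ is the move $L_a$ with $l\in V_a$. For this move,

$$s_i(L_a)\le\max\{s_i(L),s_i(O)\}. \tag{3.3}$$

This is clear if the maximum equals $p_i$. Otherwise $l$ and $o$ both exist, with $s_i(L)=s_i(l)$ and $s_i(O)=s_i(o)$. By Lemma 3.4(ii), they are joined by a path whose vertices all serve $i$ and come no later than the later of $l$ and $o$. This path either stays in $V_a$, in which case $o\in O\cap V_a$, or meets $N(V_a)$. In both cases $L_a$ contains a vertex of the path, which proves (3.3).

If $s_i(O)\ge s_i(L)$, the claim follows from (3.3). If $s_i(O)<s_i(L)$, then no move increases $s_i$, and a move that inserts $o$ lowers it to at most $s_i(O)$. So the claim holds in this case too.

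Adding up and using $m\le c(L)+c(O)$, we obtain
$$-\eta\le c(O)-c(L)+\eta\,(c(L)+c(O)).$$
Since $c(O)\le4.2\,\mathsf{OPT}$ and $\mathsf{OPT}\ge1$, it follows that
$$c(L)\le\frac{1.005\cdot4.2+0.005}{0.995}\,\mathsf{OPT}<4.25\,\mathsf{OPT}.\qquad∎$$

**Proof of Theorem 1.2.** If $\mathsf{OPT}=1$, Step 1 returns an optimal packing. Otherwise, by Lemmas 3.2 and 3.5, the algorithm uses at most $\lfloor4.25\,\mathsf{OPT}+1\rfloor$ bins. This equals $9$ for $\mathsf{OPT}=2$ and $13$ for $\mathsf{OPT}=3$, and it is at most $4.5\,\mathsf{OPT}$ for $\mathsf{OPT}\ge4$. ∎

## 4. More than two side constraints

For every fixed $r\ge3$, the following proposition shows that the second bound of Theorem 1.1 is tight up to its exponent.

**Proposition 4.1.** *For every fixed $r$, $\Omega\mathrm{RBP}_r$ has a polynomial-time $O(\log n)$-approximation algorithm.*

*Proof.* Minimizing $c(S)$ over $S\subseteq\Theta$ is an uncapacitated facility location problem with $n$ clients. It has a facility of opening cost 1 for each multiplier, and a free facility that serves item $i$ at cost $2p_i$. The greedy algorithm approximates such problems within $O(\log n)$, with no metric assumption [17]. Now apply Lemmas 3.2 and 3.3. ∎

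The next proposition shows that side constraints which are only additional budgets cannot produce Theorem 1.1.

**Proposition 4.2.** *If the side constraints have the form $W\delta\le\beta$ with $W\ge0$, then $\Omega\mathrm{RBP}_r$ has a polynomial-time $4.5(r+1)$-approximation algorithm.*

*Proof.* Regard the budget as one more row. If a row has right-hand side zero, set $\hat a_i=0$ for the items with a positive coefficient in it, and replace it by the row $0\le1$. Scale the other rows to have right-hand side 1. Assign each item to a row in which its coefficient is largest.

Consider a bin $b$ whose items are all assigned to row $j$. Since all coefficients are nonnegative, $f(b)$ is attained by deviations supported on $b$. For such deviations, row $j$ implies all the other rows. Each of the $r+1$ groups is therefore an instance of $\Omega\mathrm{RBP}_1$ with a redundant budget, and its optimal value is at most $\mathsf{OPT}$. Apply Theorem 1.2 to each group. ∎

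## 5. Conclusion

Unless $\mathcal P=\mathcal{NP}$, robust bin packing with a budget on the total deviation and $r$ arbitrary linear side constraints has a constant-ratio algorithm exactly when $r\le2$. In that range, the ratio $4.5$ that [5] obtained for $U^\Gamma$ remains achievable.

Three questions remain open. The first is the best constant for $r=1$ and $r=2$, which lies between $3/2$ and $4.5$. The second concerns three arbitrary constraints without the budget on the total deviation, a case that falls between our two theorems. The third is whether three side constraints still exclude a constant ratio when all numbers are written in unary.
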